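# Online Market Making and the Value of a Spoofed Order Book

Claude

*Autonomous unpublished manuscript*

## Abstract

In the order-book model of online market making, the maker sees a trader's valuation only in rounds without a trade. In those rounds, misreporting it costs the trader nothing. We ask what the book is worth over $T$ rounds when trades are binding but $C$ displayed valuations are false. The answer depends on whether the spoofer sees the current quotes.

If it does not, the minimax regret is $\widetilde\Theta(\sqrt T+(CT)^{1/3})$. One algorithm attains this rate with high probability, without knowing $C$, for adaptive market prices and any valuation distribution.

If it does, we consider independent prices and show that the minimax regret for known $C$ is $\widetilde\Theta(\min\{\sqrt T+C,\,T^{2/3}\})$. Adaptation to $C$ is now impossible. For $\sqrt T\lesssim\rho\lesssim T^{2/3}$, any algorithm with regret $\rho$ on honest books can be driven to regret $\Omega(T/\sqrt\rho)$ by $O(\rho)$ lies, and we match this trade-off up to logarithms. In particular, about $\sqrt T$ lies force every rate-optimal algorithm to regret about $T^{3/4}$, which is worse than never reading the book.

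## 1 Introduction

A market maker earns the spread between its bid and its ask, and has to learn from incoming traders where to place them. It has two sources of information. Executed trades commit the counterparty to a price. Resting orders can be cancelled, and placing them in order to mislead others is the manipulation known as *spoofing*.

Online learning has measured what the second source adds to the first. With trade outcomes alone, the optimal regret is of order $T^{2/3}$ (Cesa-Bianchi et al., 2025). Maran and Restelli (2026) let the maker also read the taker's valuation whenever no trade occurs, and obtained $\widetilde O(\sqrt T)$ regret for independent and mean-reverting prices. Vischi et al. (2026) extended this rate to adaptive prices.

These improvements come entirely from reports on which no money changes hands. A taker whose valuation lies inside the spread gets the same payoff whatever value is displayed. The maker, in turn, cannot compare a display with a trade, because the two never occur in the same round. We determine how much of the improvement survives when displays can be false.

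### 1.1 Original contribution

We keep trades truthful and let an adversary falsify $C$ of the displays that the maker sees.

1. **Slow spoofers** choose the display before the current quotes are drawn. We give an algorithm with regret $\widetilde O(\sqrt T+(CT)^{1/3})$ for unknown $C$ and adaptive prices (Theorem 2). A matching lower bound holds even for known $C$ and a constant price (Theorem 3). Thus $\sqrt T$ lies are free, and the book gives a polynomial improvement over $T^{2/3}$ whenever $C\le T^{1-\Omega(1)}$.
2. **Fast spoofers** see the quotes first. For independent prices, we determine up to logarithms the trade-off between regret on honest and on spoofed books (Theorems 4 and 5), and the minimax regret for known $C$ (Corollary 6).

Up to logarithms, the rates of Vischi et al. (2026) and Cesa-Bianchi et al. (2025) are the endpoints $C=0$ and $C=T$ of Theorem 2. Our main tool is a reward estimator that uses the display only to decide how to weight the trade outcome. It stays optimistic whatever a slow spoofer displays.

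## 2 Setting

In round $t=1,\dots,T$, with $T\ge2$, there is a market price $M_t\in[0,1]$ and a taker with valuation $V_t\in[0,1]$. Seeing neither, the maker posts quotes $0\le B_t\le A_t\le1$. We break ties as in Cesa-Bianchi et al. (2025) and Vischi et al. (2026).

- **Buy:** if $V_t\le B_t$, the maker earns $M_t-B_t$.
- **No trade:** if $B_t<V_t\le A_t$, it earns $0$.
- **Sell:** if $V_t>A_t$, it earns $A_t-M_t$.

The reward is therefore $r_t=g_t(B_t)+h_t(A_t)\in[-1,1]$, where
$$g_t(x)=\mathbb 1(V_t\le x)(M_t-x),\qquad h_t(x)=\mathbb 1(V_t>x)(x-M_t)=g_t(x)+x-M_t.\tag{1}$$
By the last identity, exchanging a crossed pair $b>a$ increases $g_t(b)+h_t(a)$.

**Assumption 1 (Stochastic valuations).** $M_t$ may depend arbitrarily on the past. $V_t$ is drawn from a fixed unknown c.d.f. $F$, independently of the past, of $M_t$ and of the current quotes. We write $S=1-F$.

**Assumption 2 (Spoofed book).** After round $t$, the maker observes $M_t$ and which of the three outcomes occurred. If there was no trade, it also observes a *display* $W_t\in[0,1]$ chosen by a spoofer.

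The spoofer may randomize, and knows $F$, the algorithm, the whole past, $M_t$ and $V_t$. A **slow** spoofer fixes $W_t$ before the maker draws its fresh randomness for round $t$. A **fast** spoofer also sees $(B_t,A_t)$. The book is **honest** if $W_t=V_t$ always. We count only the lies that are actually shown:
$$C_T=\sum_{t=1}^T\mathbb 1(B_t<V_t\le A_t,\ W_t\ne V_t).$$
A spoofer has *budget* $C$ if $C_T\le C$ almost surely.

As in Maran and Restelli (2026), the regret is
$$R_T=\sup_{b\le a}\sum_{t=1}^T\big(J_t(b,a)-J_t(B_t,A_t)\big),\qquad J_t(b,a)=F(b)(M_t-b)+S(a)(a-M_t).$$
Throughout, $\mathcal A=\{i/\lceil\sqrt T\rceil:0\le i\le\lceil\sqrt T\rceil\}$ is the price grid and $K=|\mathcal A|$. For a confidence level $\delta\in(0,1)$ we set $L=\log(8KT^2/\delta)>4$.

## 3 Slow Spoofers

If the maker takes displays at face value, a spoofer can make a good price look bad, and the maker then stops quoting it. We build estimates whose expectation can only err upwards. Errors of this kind are visible, because they promise profits that never arrive.

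The maker keeps fully supported distributions $p$ over bids and $q$ over asks, both on $\mathcal A$. Let $\pi=(p+q)/2$. Split $(0,1]$ into consecutive left-open *cells* of lengths $\pi(x)$, in increasing order of $x$. Let $u_x$ be the midpoint of the cell of $x$, and let $Q(u)$ be the price whose cell contains $u$. The maker posts
$$B_t=Q(U),\quad A_t=Q(U'),\qquad U\sim\mathrm{Unif}(0,\tfrac12),\quad U'\sim\mathrm{Unif}(\tfrac12,1),\tag{2}$$
with $U,U'$ independent. Define the *ranks* $v=\pi(\{x<V_t\})$ and $w=\pi(\{x<W_t\})$. The maker buys if $v<U$, sells if $v\ge U'$, and otherwise does not trade.

An interval $I\subseteq[0,1]$ of length $\ell>0$ defines the *ramp* $\Phi_I(z)=|I\cap[0,z]|/\ell$. Set
$$Y(I)=\begin{cases}0&\text{on a buy,}\\ 1&\text{on a sell,}\\ 1-\Phi_I(\tfrac12)+\dfrac{\mathbb 1(U\in I)-\mathbb 1(U'\in I)}{2\ell}&\text{on no trade.}\end{cases}$$
Write $\mathbb E_t$ for expectation given the past and $(M_t,V_t,W_t)$.

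**Proposition 1.** *If the spoofer is slow and $I$ is determined by the past, $M_t$ and $W_t$, then $\mathbb E_t[Y(I)]=\Phi_I(v)$.*

The maker needs to know $I$ only when there is no trade, so $I$ may depend on a display that is hidden in the other rounds. Whatever that display is, the ramp is evaluated at the *true* rank $v$.

### 3.1 Algorithm

To evaluate a price $x$ we need the step $\mathbb 1(V_t>x)=\mathbb 1(v>u_x)$. We replace it by a ramp on the optimistic side. A long ramp has low variance, but it is biased when $v$ falls on it. We therefore make its length proportional to the distance from $u_x$ to the displayed rank.

Given parameters $\gamma$ and $\eta$, let
$$d(u)=\min\{u,\,1-u,\,|u-w|\},\qquad \ell_x=\max\{\gamma\, d(u_x),\,2\eta\},$$
$$I_x=[u_x-\ell_x,\,u_x]\ \text{ if }x\ge M_t,\qquad I_x=[u_x,\,u_x+\ell_x]\ \text{ if }x<M_t.$$
Call $x$ an *edge price* if $\min\{u_x,1-u_x\}<2\eta$. Set $Y_x=\mathbb 1(x\ge M_t)$ for edge prices. For all other prices $I_x\subseteq[0,1]$, and we set $Y_x=Y(I_x)$. The estimates are
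$$\widehat g_t(x)=(M_t-x)(1-Y_x),\qquad \widehat h_t(x)=(x-M_t)\,Y_x.\tag{3}$$

Averaged over $\pi$, they have second moment $O(L/\gamma)$, and each lie adds bias $O(\gamma)$. This suggests a regret of order $\sqrt{T/\gamma}+\gamma C$. The algorithm searches for the best $\gamma$ by comparing the profit $\Gamma_t$ promised by its estimates with the profit it collects.

> **Algorithm 1: Optimistic Ramps with Restarts (ORR)**
>
> For epochs $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\gamma=4^{-j}$ and $\eta=2^{-j}/\sqrt T$. Reset $p$ and $q$ to uniform.
> 2. Post quotes by (2), collect $r_t$, and compute (3).
> 3. Set $Z_t^p=\sum_x\frac{p(x)}{1-\eta\widehat g_t(x)}$ and $Z_t^q=\sum_x\frac{q(x)}{1-\eta\widehat h_t(x)}$. Set $\Gamma_t=\frac1\eta\log(Z_t^pZ_t^q)$.
> 4. Update $p(x)\gets\frac{p(x)}{Z^p_t(1-\eta\widehat g_t(x))}$ and $q(x)\gets\frac{q(x)}{Z^q_t(1-\eta\widehat h_t(x))}$.
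> 5. If the sum of $\Gamma_t-r_t$ over this epoch exceeds $100L/\eta$, end the epoch. Otherwise return to line 2.

**Theorem 2.** *Under Assumptions 1 and 2, against any slow spoofer, ORR satisfies with probability at least $1-\delta$*
$$R_T\le430\Big(L\sqrt T+L^{2/3}(C_TT)^{1/3}\Big).$$

Assumption 1 serves only to pass from the grid to the continuum. Against the best pair of grid prices, the bound holds for adversarial valuations too (Lemma 9).

**Computational complexity.** One prefix sum gives all cells and the rank of the display. A round therefore takes $O(K)=O(\sqrt T)$ arithmetic operations.

### 3.2 Lower bound

**Theorem 3.** *There is a universal $c>0$ such that, for every $C\in[0,T]$ and every algorithm, some $F$ and some slow spoofer with budget $C$ force*
$$\mathbb E[R_T]\ge c\big(\sqrt T+(CT)^{1/3}\big),$$
*even with $M_t\equiv1$.*

In the construction, a fraction of order $C/T$ of the takers copy the display of the majority. The best bid is hidden among their valuations and can be located only by trading.

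## 4 Fast Spoofers

Suppose a spoofer hides a good bid by displaying some low valuations slightly higher. If the maker bids between the true and the displayed value, those takers trade, and a hole appears in the book. A fast spoofer sees such a bid and fills the hole with another false display. The maker is left with a small change in the frequency of trades, which takes much longer to detect.

**Theorem 4.** *Let $1\le\rho\le T^{2/3}/350$ and $M_t\equiv1$. Suppose an algorithm has $\mathbb E[R_T]\le\rho$ for every $F$ when the book is honest. Then some $F$ and some fast spoofer with budget $80\rho$ force*
$$\mathbb E[R_T]\ge\frac{T}{6400\sqrt\rho}.$$
*Every display shown by this spoofer lies inside the spread.*

Hence $\widetilde O(\sqrt T)$ fast lies force regret $\widetilde\Omega(T^{3/4})$ on any algorithm with honest regret $\widetilde O(\sqrt T)$, including ORR.

### 4.1 Algorithm

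We match Theorem 4 in the stochastic regime, which contains the instances used in its proof.

**Assumption 3 (Independent prices).** Each $M_t$ has mean $\mu$ and is independent of the past and of the current quotes.

To run ORR *blindfolded* means to replace every display by $0$. This simulates a slow spoofer, so Theorem 2 bounds the regret over $n$ rounds by $\widetilde O(n^{2/3})$, whatever the real spoofer does. A short blindfolded run tells the maker roughly how much it should be earning. It can then rely on the book for as long as it earns that much.

> **Algorithm 2: Audit Then Trust (ATT)**, with parameter $\rho$
>
> Let $\kappa=\sqrt{2TL}+2\rho$ and $\Theta=900LT/\sqrt\rho+10\kappa L$.
>
> 1. *Audit.* Run ORR blindfolded with horizon $\lceil\rho^{3/2}\rceil$. Let $\widehat J$ be the average reward collected.
> 2. *Trust.* Activate all grid pairs $b\le a$ with score $0$. In the $s$-th round of this stage:
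>    - Post the smallest bid and the largest ask found among active pairs.
>    - Add to each active pair's score the reward it would have earned. After a trade this is determined by the outcome. Otherwise, use $W_t$ in place of $V_t$.
>    - Deactivate the pairs whose score is more than $2\kappa$ below the best active score.
>    - If the reward collected in this stage is below $s\widehat J-\Theta$, go to stage 3.
> 3. *Fallback.* Run ORR blindfolded on the remaining rounds.

**Theorem 5.** *Let $\sqrt T\le\rho\le T^{2/3}$. Under Assumptions 1–3, against any fast spoofer, ATT satisfies with probability at least $1-3\delta$*
$$R_T=\begin{cases}O(L^{3/2}\rho)&\text{if }C_T\le\rho,\\ O(L^{3/2}\,T/\sqrt\rho)&\text{in all cases.}\end{cases}$$

**Corollary 6.** *Under Assumptions 1–3, the minimax expected regret against fast spoofers with known budget $C$ is $\widetilde\Theta(\min\{\sqrt T+C,\,T^{2/3}\})$.*

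At $C=T^{2/3}$, for example, a fast spoofer removes the whole advantage of the book. Against a slow one, the regret is still only $\widetilde O(T^{5/9})$.

## 5 Related Work

Table 1 compares our rates with earlier ones. Running separate learners for bids and asks, and exchanging crossed quotes, is due to Cesa-Bianchi et al. (2025). Vischi et al. (2026) combine this with importance weighting of an honest book. The trust stage of ATT follows the elimination scheme of Maran and Restelli (2026), with wider confidence bounds.

| Feedback | Prices | Regret, up to logarithms |
|---|---|---|
| Trades only (Cesa-Bianchi et al., 2025) | i.i.d. | $T^{2/3}$ |
| Honest book (Maran and Restelli, 2026) | independent / oblivious | $\sqrt T$ / $T^{2/3}$ |
| Honest book (Vischi et al., 2026) | adaptive | $\sqrt T$ |
| Slow spoofer, unknown $C$ | adaptive | $\sqrt T+(CT)^{1/3}$ |
| Fast spoofer, known $C$ | independent | $\min\{\sqrt T+C,T^{2/3}\}$ |
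| Fast spoofer, unknown $C$ | independent | $\rho$ if $C\le\rho$, else $T/\sqrt\rho$ |

*Table 1: Regret with i.i.d. valuations. The last three rows are proved here, with lower bounds.*

The closest model is that of Foscari et al. (2026), who study first-price auctions in which manipulation affects the feedback but not the allocation. A loser sees the maximum of the true competing bid and an independent shill bid with a *known* law. They debias this report and, under regularity conditions, obtain rates between $\sqrt T$ and $T^{2/3}$. Our displays depend adversarially on the valuation and the history, so there is no known law to invert.

In bandits with corruptions, the observed reward itself may be false and the regret grows linearly with $C$ (Lykouris et al., 2018; Gupta et al., 2019). Here, binding trades make a cube root possible. That literature also distinguishes adversaries who see the action from those who do not (Liu et al., 2024), and attacks whose cost is comparable to the learner's regret appear in Liu and Shroff (2019). Our hard instances perturb an equal-revenue law, as in Kleinberg and Leighton (2003). The trade-off in Theorem 4 resembles the cost of adapting to smoothness found by Hadiji (2019).

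Several ingredients of ORR have precedents. Logarithmic variance bounds for ordered feedback appear in Cesa-Bianchi et al. (2017). Bubeck et al. (2017) smooth with kernels adapted to the learner's distribution, and Audibert and Bubeck (2010) use the transform $-\log(1-\eta z)/\eta$ for high-probability bounds. Wei et al. (2020) reduce variance with untrusted predictions that are always visible. Zuo (2026) estimates ordered losses from two queries that are often close together, which for a maker would mean giving up the spread. We have not found display-dependent ramps in earlier work.

## 6 Conclusions

The value of an unverified book depends on who moves last. Random quotes that the spoofer cannot anticipate give the optimal rate for every number of lies at once. If the spoofer can react to the quotes, every polynomial gain over $T^{2/3}$ on honest books entails a polynomial loss on spoofed ones.

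**Future works.** Theorem 5 requires independent prices, and we do not know whether it extends to adaptive ones. We have not optimized logarithmic factors. A spoofer who sees a noisy version of the quotes would lie between our two models.

## Appendix A: Proofs from Section 3

We use two standard facts, each of which holds with probability at least $1-e^{-L}$.

- *Ville's inequality:* a nonnegative supermartingale started at $1$ never exceeds $e^L$.
- *Maximal Azuma–Hoeffding:* all partial sums of $n$ martingale differences, each with conditional range of length at most $2$, are at most $\sqrt{2nL}$.

### A.1 One round

**Proof of Proposition 1.** Under $\mathbb E_t$, both $I$ and $v$ are fixed, while $U$ and $U'$ are independent with density $2$. Put $\phi=\Phi_I(1/2)$. Then $U\in I$ has probability $2\ell\phi$ and $U'\in I$ has probability $2\ell(1-\phi)$.

If $v\le1/2$, the maker never sells, and no trade means $U\le v$. So
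$$\mathbb E_tY(I)=2v(1-\phi)+\Phi_I(v)-2v(1-\phi)=\Phi_I(v).$$
If $v>1/2$, the maker sells with probability $2v-1$, and no trade means $U'>v$. So
$$\mathbb E_tY(I)=(2v-1)+2(1-v)(1-\phi)+2(1-v)\phi-\big(1-\Phi_I(v)\big)=\Phi_I(v).\qquad\blacksquare$$

**Lemma 7.** *The quotes (2) satisfy $\mathbb E_t r_t\ge\langle p,g_t\rangle+\langle q,h_t\rangle$.*

*Proof.* The laws of $B_t$ and $A_t$ add up to $p+q$. By (1), the left side minus the right side equals $\mathbb E_tA_t-\sum_xq(x)x$. This is nonnegative, since for every $z$ the event $A_t>z$ has probability $\min\{1,2\pi(\{x>z\})\}\ge q(\{x>z\})$. ∎

Let $\lambda_t=2\min\{v,1-v\}\,\mathbb 1(W_t\ne V_t)$. This is the conditional probability that a lie is shown in round $t$.

**Lemma 8.** *Let $\gamma\le1/4$ and $\eta\le1/2$. Against a slow spoofer:*

*(a) $|\eta\widehat g_t(x)|\le1/2$ and $|\eta\widehat h_t(x)|\le1/2$ for all $x$.*

*(b) The biases $\mathbb E_t\widehat g_t-g_t$ and $\mathbb E_t\widehat h_t-h_t$ equal one function $\beta\ge0$, and $\langle p+q,\beta\rangle\le32\eta+8\gamma\lambda_t$.*

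*(c) $\mathbb E_t\big[\langle p,\widehat g_t^{\,2}\rangle+\langle q,\widehat h_t^{\,2}\rangle\big]\le\frac{32}{\gamma}\log\frac e{2\eta}$.*

*Proof.* The points $0,1,v,w$ are endpoints of cells. An endpoint $z$ is at distance at least $\pi(x)/2$ from $u_x$, so
$$|u-z|\le2|u_x-z|\quad\text{for every $u$ in the cell of }x.\tag{4}$$

(a) For an edge price, both estimates are at most $1$ in absolute value. For any other price, $2\eta\le\ell_x\le1/2$, and both are at most $1+\zeta$ in absolute value, where
$$\zeta=\frac{|\mathbb 1(U\in I_x)-\mathbb 1(U'\in I_x)|}{2\ell_x}.$$
The claim follows from $1+\zeta\le1/\ell_x\le1/(2\eta)$.

(b) Both biases equal $\beta(x)=(x-M_t)\big(\mathbb E_tY_x-\mathbb 1(v>u_x)\big)$. By Proposition 1 and the choice of $Y_x$, the two factors never have opposite signs. Hence $0\le\beta\le1$, and it suffices to bound the mass of $\{\beta>0\}$.

By (4), edge prices have total $\pi$-mass at most $8\eta$. Any other price with $\beta(x)>0$ has $|u_x-v|<\ell_x$. Since $d(u_x)\le d(v)+|u_x-v|$, this forces
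$$|u_x-v|<\max\{2\eta,\,2\gamma d(v)\}.$$
By (4), such prices have mass at most $8\eta+8\gamma d(v)$. Finally $d(v)\le\lambda_t/2$, because $d(v)=0$ when $W_t=V_t$. Therefore $\langle\pi,\beta\rangle\le16\eta+4\gamma\lambda_t$, and $p+q=2\pi$.

(c) For a non-edge price, $\mathbb E_t\zeta^2\le2\ell_x/(4\ell_x^2)$. Both second moments are thus at most $2+1/\ell_x\le2/\ell_x$. The bound $2/\ell_x$ also holds for edge prices, since $\ell_x\le1$. So the quantity in (c) is at most $4\sum_x\pi(x)/\ell_x$.

By (4), $d(u)\le2d(u_x)$ on the cell of $x$. Moreover, $[0,1]$ splits into at most four intervals on each of which $d$ has slope $\pm1$. Hence
$$\sum_x\frac{\pi(x)}{\ell_x}\le\int_0^1\frac{du}{\max\{\gamma d(u)/2,\,2\eta\}}\le\frac8\gamma\int_0^1\frac{dy}{\max\{y,2\eta\}}=\frac8\gamma\log\frac e{2\eta}.\qquad\blacksquare$$

### A.2 The regret of ORR

**Lemma 9.** *Let $(M_t,V_t,W_t)$ be chosen in any way before the draw (2). With probability at least $1-\delta/2$,*
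$$\max_{b,a\in\mathcal A}\sum_{t=1}^T\big(g_t(b)+h_t(a)-r_t\big)\le424\max\big\{L\sqrt T,\ L^{2/3}(C_TT)^{1/3}\big\}.$$

*Proof.* Consider an epoch $j\le\lceil\log_2T\rceil$, conditionally on the past at its start. In this epoch,
$$\eta^2T=\gamma,\qquad 1/\eta\ge2\sqrt T,\qquad \log\frac e{2\eta}\le\log(eT^{3/2})\le L.$$
Unmarked sums and products run over an arbitrary initial segment of the epoch.

*Step 1: promised profit dominates every grid pair.* By Lemma 8(a,b), $\prod(1-\eta\widehat g_t(x))\,e^{\eta g_t(x)}$ is a nonnegative supermartingale. The update rule gives
$$\prod Z_t^p=\frac1K\sum_{y\in\mathcal A}\prod\frac1{1-\eta\widehat g_t(y)}\ge\frac1K\prod\frac1{1-\eta\widehat g_t(x)}.$$
Ville's inequality therefore yields $\eta\sum g_t(x)\le\sum\log Z_t^p+L+\log K$. The same argument applies to asks. Outside $2K$ events of probability at most $e^{-L}$,
$$\sum\big(g_t(b)+h_t(a)\big)\le\sum\Gamma_t+4L/\eta\qquad\text{for all }b,a\in\mathcal A.\tag{5}$$

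*Step 2: promised profit is close to collected profit.* We have $e^{\eta\Gamma_t/2}\le(Z_t^p+Z_t^q)/2$, and $1/(1-z)\le1+z+2z^2$ for $z\le1/2$. Lemmas 7 and 8 then give
$$\mathbb E_te^{\eta\Gamma_t/2}\le\exp\Big(\frac\eta2\Big[\mathbb E_tr_t+32\eta+8\gamma\lambda_t+\frac{64\eta L}\gamma\Big]\Big).$$
Apply Ville's inequality, and use $32\eta T\le8L/\eta$ and $\eta T/\gamma=1/\eta$. Outside one more event,
$$\sum(\Gamma_t-\mathbb E_tr_t)\le74L/\eta+8\gamma\sum\lambda_t.$$

Two further bounds are taken over the whole run. First, by Azuma–Hoeffding applied with both signs, the sum of $\mathbb E_tr_t-r_t$ over any time interval is at most $2\sqrt{2TL}\le2L/\eta$. Second, let $c_t$ indicate a shown lie. Then $\mathbb E_te^{-c_t}\le e^{-\lambda_t/2}$, so Ville's inequality gives $\sum_{t\le T}\lambda_t\le2C_T+2L$. As $16\gamma L\le2L/\eta$, we obtain
$$\sum(\Gamma_t-r_t)\le78L/\eta+16\gamma C_T.\tag{6}$$
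Over all these epochs we have excluded at most $(2K+1)T+3\le4KT$ events. Their total probability is at most $\delta/2$.

*Step 3: summing over epochs.* Let $j^*$ be the least $j\ge1$ with $8^jL\sqrt T\ge C_T$, that is, with $\gamma C_T\le L/\eta$. Since $C_T\le T$, we have $j^*\le\lceil\log_2T\rceil$. In epoch $j^*$ the right side of (6) is at most $94L/\eta$, so no later epoch starts.

By Lemma 8(a), $Z_t^p,Z_t^q\le2$, and so $\Gamma_t-r_t\le2/\eta$ in every round. The restart rule thus keeps $\sum(\Gamma_t-r_t)\le102L/\eta$ in every epoch. By (5), epoch $j$ contributes at most $106L\,2^j\sqrt T$, and the total is at most $212L\,2^{j^*}\sqrt T$. Either $j^*=1$ or $2^{j^*}<2\big(C_T/(L\sqrt T)\big)^{1/3}$, which gives the claim. ∎

**Lemma 10.** *For $\nu\in[0,1]$, the maximum of $F(b)(\nu-b)+S(a)(a-\nu)$ over grid pairs $b\le a$ is within $2/\sqrt T$ of its supremum over $[0,1]^2$.*

*Proof.* If $b>\nu$, replacing $b$ by $0$ loses nothing. Otherwise round $b$ up to $b'\in\mathcal A$. Then
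$$F(b')(\nu-b')\ge F(b')(\nu-b)-T^{-1/2}\ge F(b)(\nu-b)-T^{-1/2}.$$
Symmetrically, replace $a$ by $1$ or round it down. If the resulting pair is crossed, exchange it, which helps by (1). ∎

**Proof of Theorem 2.** By Assumption 1, the quantities
$$F(x)(M_t-x)-g_t(x)=S(x)(x-M_t)-h_t(x)\quad(x\in\mathcal A)\qquad\text{and}\qquad r_t-J_t(B_t,A_t)$$
are martingale differences. With probability at least $1-(K+1)e^{-L}\ge1-\delta/2$, all $K+1$ sums are at most $\sqrt{2TL}$. Apply Lemma 10 with $\nu=\frac1T\sum_tM_t$. It follows that $R_T$ exceeds the quantity in Lemma 9 by at most $3\sqrt{2TL}+2\sqrt T\le6L\sqrt T$. ∎

### A.3 The lower bound

The following instances also serve for Theorem 4. Let $M_t\equiv1$, so that the regret of every round is nonnegative. Fix an integer $N\ge1$ and $\varepsilon>0$ with $2N\varepsilon\le1/4$. Put
$$\Delta=\frac\varepsilon{10},\qquad f=\frac14-\Delta\ge\frac15,\qquad x_i=\frac{i\varepsilon}{f+i\varepsilon}\quad(0\le i\le2N).$$
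Note that $1-x_i\ge2f\ge2/5$.

The law $F_0$ has mass $f$ at $0$, mass $\varepsilon$ at each of $x_1,\dots,x_{2N}$, and the remaining mass $\sigma\ge1/2$ at $3/4$. Since $F_0(x_i)(1-x_i)=f$, bids below $3/4$ earn at most $f$. Asks below $3/4$ lose at least $1/8$, and the optimal value is $1/4$. The one-round regret under $F_0$ therefore satisfies
$$\mathrm{reg}_0(b,a)\ge\Delta\,\mathbb 1(b<\tfrac34)+\tfrac18\mathbb 1(a<\tfrac34).\tag{7}$$

For $1\le k\le N$, the law $F_k$ moves mass $\varepsilon/2$ from $x_{2k}$ to $x_{2k-1}$. Its c.d.f. differs from $F_0$ only on $D_k=[x_{2k-1},x_{2k})$. Under $F_k$ the pair $(x_{2k-1},1)$ earns at least $f+\varepsilon/5=1/4+\Delta$. Every round with $B_t\ge3/4$ thus costs at least $\Delta$.

Equip each $F_k$, $0\le k\le N$, with a memoryless display rule, and let $\mathbb P_k$ be the law of the interaction. Call the rules *masking* if, for all $k\ge1$ and all quotes $(b,a)$:

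1. If neither quote is in $D_k$, the feedback has the same law in instances $k$ and $0$.
2. If $b\in D_k$ and $a\ge3/4$, the feedback "no trade, display $3/4$" has mass at least $1/2$ in instance $0$. Instance $k$ differs only by moving mass $\varepsilon/2$ from it to "buy".
3. In the remaining case, where necessarily $a<3/4$, the two display rules coincide.

**Lemma 11.** *Let the rules be masking, let $0<H\le\min\{N/(160\varepsilon),\,\varepsilon T/20\}$, and let $E=\{\sum_{t\le T}\mathrm{reg}_0(B_t,A_t)\le H\}$. If $\mathbb P_0(E)\ge3/4$, then $\mathbb P_k(E)\ge1/2$ for some $k\ge1$. On $E$, the regret under $F_k$ is at least $\varepsilon T/20$.*

*Proof.* Let $\mathrm{kl}_k(b,a)$ be the relative entropy of the one-round feedback law in instance $0$ with respect to that in instance $k$. It vanishes in case 1. In case 2 it is at most the $\chi^2$ divergence, hence at most $(\varepsilon/2)^2(5+16/7)\le2\varepsilon^2$. In case 3, data processing bounds it by $\mathrm{KL}(F_0\|F_k)=\varepsilon\log(4/3)\le\varepsilon/3$. The sets $D_k$ are disjoint, so (7) gives
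$$\sum_{k=1}^N\mathrm{kl}_k(b,a)\le2\varepsilon^2\,\mathbb 1(b<\tfrac34)+\tfrac{2\varepsilon}3\,\mathbb 1(a<\tfrac34)\le20\varepsilon\,\mathrm{reg}_0(b,a).$$

Call round $t$ *open* if $\sum_{s\le t}\mathrm{reg}_0(B_s,A_s)\le H$. Whether a round is open is determined by the maker's random seed and the feedback of earlier open rounds. The event $E$ says that all rounds are open, so it is a function of the seed and the feedback of open rounds.

By the chain rule, the relative entropies of this transcript sum over $k$ to at most $20\varepsilon H\le N/8$. One of them is at most $1/8$, and Pinsker's inequality gives $\mathbb P_k(E)\ge3/4-1/4$.

On $E$, at most $H/\Delta\le T/2$ rounds have $B_t<3/4$. The other rounds cost at least $\Delta T/2=\varepsilon T/20$ under $F_k$. ∎

To impose a budget $C$, we *truncate* a spoofer: it turns honest once another shown lie would exceed $C$. The truncated run coincides with the original one whenever the latter has $C_T\le C$.

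**Proof of Theorem 3.** First take an honest book and the two laws with mass $1/4\pm\alpha$ at $0$ and the rest at $3/4$, where $\alpha=1/(16\sqrt T)$. Bids of at least $3/4$ cost at least $\alpha$ under the first law, and smaller bids cost at least $\alpha$ under the second. The relative entropy of $T$ samples of the second law with respect to the first is at most $T(2\alpha)^2/(3/16)=1/12$. The total variation distance is thus at most $1/4$, and the two expected regrets sum to at least $3\alpha T/4$. This gives $\Omega(\sqrt T)$, which proves the theorem when $C^2<32T$.

Now let $C^2\ge32T$, and choose
$$N=\Big\lfloor\Big(\frac{C^2}{32T}\Big)^{1/3}\Big\rfloor,\qquad\varepsilon=\sqrt{\frac N{8T}},\qquad H=\frac{\varepsilon T}{20}=\frac N{160\varepsilon}.$$
Then $2N\varepsilon T=\sqrt{N^3T/2}\le C/8$, and in particular $2N\varepsilon\le1/4$.

In every instance let $W_t\equiv3/4$. These rules are slow and masking. A taker with valuation $0$ always trades, so a lie is shown only if $V_t\in\{x_1,\dots,x_{2N}\}$. Markov's inequality gives $\mathbb P_k(C_T>C)\le1/8$ for all $k\ge0$.

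If $\mathbb P_0(E)<3/4$, instance $0$ has regret above $H$ with probability at least $1/4$. Otherwise, by Lemma 11, some instance has regret at least $H$ with probability at least $1/2$. After truncation, some instance therefore has
$$\mathbb E[R_T]\ge H/8=\Omega(\sqrt{NT})=\Omega\big((CT)^{1/3}\big).$$
Taking the larger of the two lower bounds completes the proof. ∎

## Appendix B: Proofs from Section 4

**Proof of Theorem 4.** Use the instances of Appendix A.3 with
$$N=\lceil\sqrt{80\rho}\,\rceil\le10\sqrt\rho,\qquad\varepsilon=\frac1{8N},\qquad H=4\rho.$$
Then $N/(160\varepsilon)=N^2/20\ge H$. Also $\varepsilon T/20\ge T/(1600\sqrt\rho)\ge H$, because $\rho^{3/2}\le T/6400$.

In instance $0$ the book is honest. In instance $k\ge1$ the spoofer sees $(b,a)$ and is honest with two exceptions.

- If $x_{2k-1}$ and $x_{2k}$ both lie in $(b,a]$ and $V_t=x_{2k-1}$, it displays $x_{2k}$ with probability $1/3$.
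- If $b\in D_k$, $a\ge3/4$ and $V_t=3/4$, it displays $x_{2k}$ with probability $\varepsilon/(2\sigma)$.

All shown displays lie in $(b,a]$. We check that these rules are masking. If neither quote is in $D_k$, the two perturbed atoms lead to the same outcome. When that outcome is no trade, the first exception restores displayed mass $\varepsilon$ at each of them. This is condition 1. If $b\in D_k$ and $a\ge3/4$, the second exception restores displayed mass $\varepsilon$ at $x_{2k}$ at the expense of the display $3/4$. This is condition 2. In the remaining case the spoofer is honest, which is condition 3.

The hypothesis and Markov's inequality give $\mathbb P_0(E)\ge3/4$. By Lemma 11, $\mathbb P_k(E)\ge1/2$ for some $k$.

Given the past and the quotes, a lie is shown with probability at most $\frac\varepsilon2\mathbb 1(B_t<3/4)$. By (7), at most $H/\Delta$ open rounds have $B_t<3/4$. The expected number of lies in open rounds is therefore at most $5H=20\rho$. On $E$ all rounds are open, so Markov's inequality gives
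$$\mathbb P_k(E,\ C_T\le80\rho)\ge1/4.$$
Truncating the spoofer at $80\rho$ leaves expected regret at least $\varepsilon T/80\ge T/(6400\sqrt\rho)$. ∎

**Proof of Theorem 5.** Let $J(b,a)=F(b)(\mu-b)+S(a)(a-\mu)$ and $J^*=\sup_{b\le a}J(b,a)$. The *pseudo-regret* of a block of rounds is the sum of $J^*-J(B_t,A_t)\ge0$ over it.

*The good event.* We have $J_t(b,a)-J(b,a)=(F(b)-S(a))(M_t-\mu)$, with $|F(b)-S(a)|\le1$. Consider a block whose length $n$ is known at its start. By Azuma–Hoeffding, its regret and pseudo-regret differ by at most $2\sqrt{2nL}$, with probability at least $1-4e^{-L}$. We require this for stage 1, stage 3 and the whole run. We also require the following.

- The bound of Theorem 2 holds in stages 1 and 3. (A stage of a single round costs at most $2$ and can be ignored.)
- In stage 1, of length $n$, the collected reward is within $\sqrt{2nL}$ of $\sum J(B_t,A_t)$.
- Over the first $s$ rounds of stage 2, for every $s$, the collected reward is within $\sqrt{2TL}$ of $\sum J(B_t,A_t)$, and the true reward of every grid pair $b\le a$ is within $\sqrt{2TL}$ of $sJ(b,a)$.

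The total failure probability is at most $2\delta+(16+2K^2)e^{-L}\le3\delta$.

*Stages 1 and 3.* A blindfolded run of length $n\le T$ has pseudo-regret at most $860Ln^{2/3}+2\sqrt{2nL}\le862Ln^{2/3}$. So stage 1 costs $O(L\rho)$, stage 3 costs $O(LT^{2/3})$, and
$$|\widehat J-J^*|\le900L/\sqrt\rho.\tag{8}$$

*Stage 2 when $C_T\le\rho$.* Every active pair lies between the posted quotes. Its score increment is therefore exact unless a lie is shown, and then it errs by at most $2$. After $s$ rounds, every active score is within $\kappa$ of $sJ(b,a)$. Hence a best grid pair, of value $J^{\mathcal A}$, is never deactivated, and every survivor has value at least $J^{\mathcal A}-4\kappa/s$.

The quotes $(B,A)$ of the next round come from survivors $(B,a')$ and $(b',A)$. By (1), $J(b',a')\le J^{\mathcal A}$ even if $b'>a'$. Thus
$$J(B,A)=J(B,a')+J(b',A)-J(b',a')\ge J^{\mathcal A}-8\kappa/s.$$
With Lemma 10, the pseudo-regret of the stage never exceeds
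$$2+2\sqrt T+8\kappa(1+\log T)\le9\kappa L.$$
By (8), the reward after $s$ rounds is at least $sJ^*-10\kappa L\ge s\widehat J-\Theta$. So stage 3 never starts. Since $\kappa=O(\sqrt L\rho)$, the total pseudo-regret is $O(L^{3/2}\rho)$.

*Stage 2 for arbitrary $C_T$.* Before the last round of the stage, the reward after $s$ rounds is at least $s\widehat J-\Theta$. By (8), the pseudo-regret of the stage is at most
$$900LT/\sqrt\rho+\Theta+\sqrt{2TL}+2.$$
Because $\rho\le T^{2/3}\le T/\sqrt\rho$, the three stages together cost $O(L^{3/2}T/\sqrt\rho)$.

In both cases, passing from pseudo-regret to $R_T$ adds at most $2\sqrt{2TL}$. ∎

**Proof of Corollary 6.** For the upper bound, run ATT with $\delta=1/T$ and $\rho=\min\{\max\{\sqrt T,C\},T^{2/3}\}$, and use $R_T\le2T$ on the failure event. The first case of Theorem 5 covers $C\le T^{2/3}$, and the second covers larger $C$.

For the lower bound, Theorem 3 gives $\Omega(\sqrt T)$. Let $\rho=\min\{C/80,\,T^{2/3}/350\}$. If $\rho<1$, the bound $\Omega(\sqrt T)$ already suffices. Otherwise, either some honest instance has expected regret above $\rho$, or Theorem 4 gives a fast spoofer with budget $C$ that forces expected regret at least $T/(6400\sqrt\rho)\ge\rho$. ∎
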